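# A Short Proof of Asymptotic Normality for Generalized Measurement Error Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression calibration and simulation extrapolation are widely used to correct for covariate measurement error. Spicker, Wallace and Yi extended both to repeated measurements that are not identically distributed, and showed that the resulting estimators are asymptotically normal with sandwich variances. We prove both results with one short argument. The estimator and its target are values of the same smooth map at two points which differ by a sample mean. This gives an exact identity for the estimation error, and no stage of either procedure has to be linearized. We also give a short proof of the accompanying expansion of the conditional mean, in which one integration by parts handles both additive and multiplicative error. It corrects the multiplicative formula when the error components are correlated.

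## 1 Introduction

A correction for measurement error is usually computed in stages. The analyst estimates the error model, constructs substitutes for the unobserved covariate, fits the outcome model, and possibly combines many such fits. Valid standard errors must account for every stage.

Spicker, Wallace and Yi [14] generalized regression calibration [3, 9] and simulation extrapolation (SIMEX, [4]) to proxies which may be biased, have unequal variances, or be partly missing. Their motivating example is the repeated blood pressure measurements of the Framingham Heart Study. Their main result, Theorems 2 and 3 of [14], is that both generalized estimators are asymptotically normal.

The existing proofs follow the stages of the computation. For regression calibration, every intermediate quantity is given an estimating equation, and M-estimation theory is applied to the resulting system [1, 14, 15]. For SIMEX, the argument of Carroll et al. [2], adapted in [14], linearizes each simulated fit, averages and joins the expansions, linearizes the extrapolant fit, and applies the delta method.

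We replace these steps with one observation. If we subtract from an empirical estimating function its value at the target, then the target becomes an exact root. The estimation error of the whole procedure is therefore its response to a constant shift, and that shift is a sample mean.

This observation has classical roots. Foutz [8] used the inverse function theorem to obtain consistent solutions of likelihood equations, and related inversion arguments appear in [10, 12, 17]. Treating a root as a differentiable functional of its equation is also well established [13; 16, Section 3.9]. The limit law in Lemma 1 is thus not new. We prove it directly, so that the results of [14] rest only on the implicit function theorem, the uniform law of large numbers, and the ordinary central limit theorem. Our theorems are numbered as in [14].

## 2 Methodology

### 2.1 Measurement Error Background

Subjects $i=1,\dots,n$ are independent and identically distributed (iid). Each has an outcome $Y_i$, error-free covariates $Z_i$, and an unobserved vector $X_i$. For $j=1,\dots,k$, the $j$-th proxy is

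$$X_{ij}^*=\eta_{0j}+\eta_{1j}\circ X_i+\delta_jU_{ij}\qquad\text{or}\qquad X_{ij}^*=\eta_{0j}+\eta_{1j}\circ X_i\circ(1+\delta_jU_{ij}).$$

Here $\circ$ is the componentwise product, and powers of vectors are also componentwise. The errors are centered, mutually independent, and independent of $(Y_i,X_i,Z_i)$. We write $M_j$ for the covariance of $X_{ij}^*-\eta_{0j}-\eta_{1j}\circ X_i$. The indicator $R_{ij}$ records whether the proxy is observed, and is independent of the measured variables.

Section 3.2 of [14] gives explicit estimators of the *correction parameters*: $\eta_{0j}$, $\eta_{1j}$, $M_j$, and the means and covariances involving $X$. We need only one fact about them. They are formed from the available-case sample means and covariances by sums, products, inverses and principal square roots.

Without measurement error, the outcome model would be fitted by solving $\sum_i\Psi(Y_i,X_i,Z_i;\theta)=0$.

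### 2.2 Regression Calibration

For each pattern of observed proxies, form a weighted average $X^*=\sum_j\alpha_jX_j^*$ and the linear predictor

$$\widehat X=\mu_X+\begin{bmatrix}\Sigma_{XX^*}&\Sigma_{XZ}\end{bmatrix}\begin{bmatrix}\Sigma_{X^*X^*}&\Sigma_{X^*Z}\\ \Sigma_{ZX^*}&\Sigma_{ZZ}\end{bmatrix}^{-1}\begin{bmatrix}X^*-\mu_{X^*}\\ Z-\mu_Z\end{bmatrix},$$

with estimated moments inserted. The weights are either fixed or chosen to minimize the estimated mean squared prediction error. The estimator $\widehat\Theta_{\rm RC}$ solves the outcome equation with $\widehat X_i$ in place of $X_i$.

### 2.3 Simulation Extrapolation

Fix a finite grid $\Lambda\subset[0,\infty)$ and a number $B$ of simulations. Using independent standard normal vectors $\nu_{bij}$, form

$$X_{bij}^*(\lambda)=\widehat\eta_{1j}^{-1}\circ\left(X_{ij}^*-\widehat\eta_{0j}+\sqrt\lambda\,\widehat M_j^{1/2}\nu_{bij}\right).$$

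Fit the outcome model for each $(j,\lambda,b)$, average the fits over $b$, and list these averages over $\lambda$ in a vector $y_j$. Given an extrapolant $\mathcal G(\lambda,\Gamma)$ and a positive definite matrix $C_j$, let $\widehat\Gamma_j$ minimize

$$q_j(\Gamma,y_j)=\tfrac12\{y_j-\mathcal G(\Lambda,\Gamma)\}^\top C_j^{-1}\{y_j-\mathcal G(\Lambda,\Gamma)\}.$$

Then $\widehat\Theta_{\rm SIMEX}=\sum_j\alpha_j\mathcal G(-1,\widehat\Gamma_j)$.

The other version in [14] averages the proxies first. It is the same procedure applied to the single proxy $\sum_j\alpha_jX_j^*$, whose parameters are $\sum_j\alpha_j\eta_{0j}$, $\sum_j\alpha_j\eta_{1j}$ and $\sum_j\alpha_j^2M_j$.

The targets $\Theta_{\rm RC}$ and $\Theta_{\rm SIMEX}$ are the outputs of these procedures when averages over subjects are replaced by expectations. As in [14], they may differ from the true outcome parameter.

## 3 Asymptotics of the Generalized Methods

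### 3.1 Data Structure and Regularity

Let $W_i$ consist of the observed data and the pseudo-errors of subject $i$. Let $S(W)$ list all products of two coordinates, squares included, of

$$(1,\ Z,\ R_1,\ R_1X_1^*,\ \dots,\ R_k,\ R_kX_k^*).$$

Write $\widehat\xi=n^{-1}\sum_iS(W_i)$ and $\xi_0=E[S]$. All available-case means and covariances are rational functions of $\widehat\xi$.

Each procedure makes finitely many fits, which we label $a=1,\dots,N$. Regression calibration has $N=1$, while SIMEX has $a=(j,\lambda,b)$. Fit $a$ has the estimating function

$$\psi_a(W;\theta_a,\xi)=I_a(W)\,\Psi\{Y,x_a(W;\xi),Z;\theta_a\},$$

where $x_a$ is the substitute covariate and $I_a$ indicates that it is available. Put

$$t=(\theta_1,\dots,\theta_N,\xi),\qquad \phi=(\psi_1,\dots,\psi_N,\ S-\xi).$$

Every estimator in Section 2 then has the form

$$\widehat\Theta=H(\widehat t\,),\qquad \sum_{i=1}^n\phi(W_i;\widehat t\,)=0,\tag{1}$$

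where the nonrandom map $H$ performs any averaging and extrapolation.

The results of [14] assume standard regularity conditions, which we make explicit.

- **(R1)** The proxies and $Z$ have finite fourth moments. At the population values, all denominators are nonzero, all inverted matrices are nonsingular, and all matrices under a square root have positive eigenvalues.
- **(R2)** Each population minimization, over the free weights or over $\Gamma$, has an interior minimizer with positive definite Hessian. Near that minimizer, $\mathcal G(\lambda,\cdot)$ is $C^2$ for $\lambda\in\Lambda\cup\{-1\}$.
- **(R3)** The function $\Psi$ is $C^1$ in $(x,\theta)$. Each equation $E[\psi_a(W;\theta_a,\xi_0)]=0$ has a solution $\theta_{a0}$ at which $A_a=E[\partial_{\theta_a}\psi_a]$ is nonsingular. On a neighborhood of $(\theta_{a0},\xi_0)$, $|\psi_a|^2+|\partial_{(\theta_a,\xi)}\psi_a|$ is bounded by an integrable function of $W$.

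As usual, roots and minimizers are taken in a small fixed neighborhood of their population values. Their existence and uniqueness there are part of the conclusion. Globally defined solutions are covered at the end of Appendix A.

**Lemma 1 (Recentering).** *Let the $W_i$ be iid, and let $K\subset\mathbb R^d$ be a closed ball centered at $t_0$. Suppose that $\phi(W;\cdot):K\to\mathbb R^d$ and $H$ are $C^1$, and that*

$$E\sup_K\left(|\phi|^2+|\partial_t\phi|\right)<\infty,\qquad E[\phi(W;t_0)]=0.$$

*Define $\mathcal A=E[\partial_t\phi]$, $\mathcal B=E[\phi\phi^\top]$ and $\dot H=\partial_tH$, all at $t_0$, and suppose that $\mathcal A$ is nonsingular.*

*Almost surely, for all large $n$, equation (1) has exactly one root $\widehat t$ in a fixed neighborhood of $t_0$. Moreover $\widehat t\to t_0$, and*

$$H(\widehat t\,)-H(t_0)=-J_n\,\frac1n\sum_{i=1}^n\phi(W_i;t_0),\qquad\text{where } J_n\to\dot H\mathcal A^{-1}.\tag{2}$$

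*Consequently,*

$$\sqrt n\{H(\widehat t\,)-H(t_0)\}\xrightarrow{d}N\left(0,\ \dot H\mathcal A^{-1}\mathcal B\mathcal A^{-\top}\dot H^\top\right).$$

*Replacing $t_0$ by $\widehat t$, and expectations by sample averages, gives a strongly consistent estimator of this covariance.*

All proofs are in Appendix A.

### 3.2 Regression Calibration

The use of a linear predictor is assessed in [14] through an expansion of $E[X\mid X^*]$ for one proxy as $\delta\to0$. That result is logically separate from asymptotic normality. It allows $U$ to depend on $X$, provided that $E[U\mid X]=0$.

Both error models can be written as $V_\delta=V+\delta\varepsilon$, with $E[\varepsilon\mid V]=0$:

| Model | $V$ | $V_\delta$ | $\varepsilon$ |
|---|---|---|---|
| Additive | $\eta_0+\eta_1\circ X$ | $X^*$ | $U$ |
| Multiplicative | $\eta_1\circ X$ | $X^*-\eta_0$ | $V\circ U$ |

The entries of $\eta_1$ are nonzero. Let $f_\delta$ be the density of $V_\delta$, let $\Omega(v)=\operatorname{cov}(U\mid V=v)$, and write $(\operatorname{div}\Omega)_l=\sum_m\partial_m\Omega_{lm}$. We use the following explicit form of the smoothness in $\delta$ on which Lemma 3 of [14] and its application rely.

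- **(S)** Almost surely, $V$ lies in an open set $\mathcal D$ on which $\Omega$ and $f_0>0$ are $C^1$. For $x$ in any compact subset of $\mathcal D$ and small $\delta\ge0$, the functions $E[U\mid V_\delta=x]$ and $\operatorname{cov}(U\mid V_\delta=x)$ and their first two $\delta$-derivatives are jointly continuous, and $\nabla\log f_\delta(x)$ has a bounded $\delta$-derivative. Both $U$ and $\varepsilon$ are square integrable. In the multiplicative case, $E|V\circ U^3|<\infty$.

**Theorem 1 (Conditional Means).** *Assume $E[U\mid X]=0$ and (S), and evaluate all functions at $x=V_\delta$. Under additive error,*

$$E[X\mid X^*]=\eta_1^{-1}\circ\left[X^*-\eta_0+\delta^2\{\operatorname{div}\Omega+\Omega\nabla\log f_\delta\}\right]+O_p(\delta^3).\tag{3}$$

*Under multiplicative error, coordinate $l$ of $E[X\mid X^*]$ is*

$$\frac{x_l}{(\eta_1)_l}\left[1+\delta^2\Big\{\Omega_{ll}+\sum_m\Omega_{lm}+\sum_mx_m\big(\partial_m\Omega_{lm}+\Omega_{lm}\partial_m\log f_\delta\big)\Big\}\right]+O_p(\delta^3).\tag{4}$$

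The additive expansion goes back to Lemma A.1 of [3]. When $X$ is scalar or $\Omega$ is diagonal, (4) is the multiplicative formula of [14]. For correlated components that formula fails, as an example in Appendix B shows, and (4) is its correct form.

**Theorem 2 (Regression Calibration).** *Under (R1)–(R3), $\widehat\Theta_{\rm RC}\to\Theta_{\rm RC}$ almost surely, and*

$$\sqrt n(\widehat\Theta_{\rm RC}-\Theta_{\rm RC})\xrightarrow{d}N(0,\Sigma_{\rm RC}),\qquad \Sigma_{\rm RC}=Q\mathcal A^{-1}\mathcal B\mathcal A^{-\top}Q^\top.$$

*Here $Q=[\,I\ \ 0\,]$, $\mathcal A$ is block upper triangular, and $\mathcal B$ is symmetric. The sandwich estimator of $\Sigma_{\rm RC}$ is strongly consistent.*

The block $S-\xi$ may be replaced by any first-stage estimating function satisfying the conditions of Lemma 1. In particular, the lemma gives the sandwich for the larger system used in [14] whenever that system is regular. The two sandwiches then agree, since they describe the limit law of the same estimator.

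### 3.3 Simulation Extrapolation

**Theorem 3 (SIMEX).** *Under (R1)–(R3), for either way of combining the proxies, $\widehat\Theta_{\rm SIMEX}\to\Theta_{\rm SIMEX}$ almost surely, and*

$$\sqrt n(\widehat\Theta_{\rm SIMEX}-\Theta_{\rm SIMEX})\xrightarrow{d}N(0,\Sigma_{\rm SIMEX}),\qquad \Sigma_{\rm SIMEX}=\dot H\mathcal A^{-1}\mathcal B\mathcal A^{-\top}\dot H^\top.$$

*The sandwich estimator of $\Sigma_{\rm SIMEX}$ is strongly consistent.*

Weights obtained from some other regular estimating equation are covered by appending that equation to $S-\xi$. The proof in [14] takes the extrapolant to pass through the values on the grid. We do not need this, so Theorem 3 also covers a misspecified nonlinear extrapolant. Appendix B writes out the covariance.

## 4 Extensions to Other Methodologies

The proof uses the substitute covariates only through their smooth dependence on $\xi$. It therefore also applies to moment reconstruction with a binary outcome, as considered in Section 4 of [14]. Replace $S$ by $(YS,(1-Y)S)$, so that the moments within each outcome group are rational functions of $\widehat\xi$. Under (R1)–(R3) for the reconstructed covariate, Theorem 2 holds with the same proof.

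## 5 Discussion

Identity (2) accounts for all stages of both corrections at once. The estimating equations for the correction parameters and the linear predictor are no longer needed. Neither are the expansions of the simulated fits and of the extrapolant, the delta method, or a separate treatment of the two versions of SIMEX. Because the identity is exact, there is no remainder to bound and no preliminary rate of convergence to establish. Because the shift is a finite vector, no functional central limit theorem is required.

In Theorem 1, multiplicative error is additive error with conditional covariance $vv^\top\circ\Omega(v)$. One calculation therefore replaces the two expansions of joint densities in [14].

The scope has the same limits as before. The grid and the number of simulations are fixed, the estimating function is smooth, and the normal limits are centered at the population outputs of the procedures.

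## Appendix A: Proofs

Besides the central limit theorem and Slutsky's lemma, we use two textbook results.

**Uniform law of large numbers** [11, Theorem 2; 7, Chapter 16]. If $K$ is compact, $h(W;t)$ is measurable in $W$ and continuous in $t$, and $E\sup_K|h|<\infty$, then $n^{-1}\sum_ih(W_i;\cdot)\to E[h(W;\cdot)]$ uniformly on $K$, almost surely.

**Implicit function theorem** [5, (10.2.1)]. Let $\mathcal C$ be a Banach space. Let $\Phi$ be an $\mathbb R^d$-valued $C^1$ map near $(e_0,t_0)\in\mathcal C\times\mathbb R^d$, with $\Phi(e_0,t_0)=0$ and $\partial_t\Phi(e_0,t_0)$ nonsingular. Then there are a ball $\mathcal U$ about $e_0$ and a neighborhood $K_0$ of $t_0$ such that $\Phi(e,\cdot)$ has exactly one zero $\tau(e)\in K_0$ for each $e\in\mathcal U$. The map $\tau$ is $C^1$.

**Proof of Lemma 1.** Let $\mathcal C$ be the Banach space of $C^1$ maps $f:K\to\mathbb R^d$, with norm $\|f\|=\sup|f|+\sup|\partial_tf|$. Put $F_n=n^{-1}\sum_i\phi(W_i;\cdot)$ and $F=E[\phi(W;\cdot)]$. The uniform law, applied to $\phi$ and $\partial_t\phi$, shows that $F_n\to F$ in $\mathcal C$ almost surely, and that $\partial_tF(t_0)=\mathcal A$.

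The evaluation map $(f,t)\mapsto f(t)$ is $C^1$ for $t$ interior to $K$. Indeed, its partial derivatives are $\partial_tf(t)$ and $h\mapsto h(t)$. The first is jointly continuous, and so is the second because $|h(t)-h(s)|\le\|h\|\,|t-s|$.

The implicit function theorem thus gives a $C^1$ root map $\tau$ on a ball $\mathcal U$ about $F$. Differentiate $f(\tau(f))=0$ in the direction of a constant function $v$. This shows that the derivative of $H\{\tau(f)\}$ in that direction is $-J(f)v$, where

$$J(f)=\partial_tH(\tau(f))\,\{\partial_tf(\tau(f))\}^{-1}.$$

After shrinking $\mathcal U$, the matrix $J(f)$ is defined and continuous on $\mathcal U$.

Let $v_n=F_n(t_0)$, which tends to $0$. For large $n$, both $F_n$ and $F_n-v_n$ lie in $\mathcal U$. The first has root $\widehat t=\tau(F_n)\to t_0$. The second vanishes at $t_0$, so its root is exactly $t_0$. Integrating along the segment between them gives

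$$H(\widehat t\,)-H(t_0)=-\left\{\int_0^1J(F_n-uv_n)\,du\right\}v_n.$$

The segment shrinks to $F$, so the integral tends to $J(F)=\dot H\mathcal A^{-1}$. This is (2). Since $\sqrt n\,v_n\xrightarrow{d}N(0,\mathcal B)$, Slutsky's lemma gives the normal limit.

Finally, the sandwich estimator is $J(F_n)\widehat{\mathcal B}J(F_n)^\top$, where $\widehat{\mathcal B}$ is the sample average of $\phi\phi^\top$ at $\widehat t$. We have $J(F_n)\to J(F)$ by continuity, and $\widehat{\mathcal B}\to\mathcal B$ by the uniform law. ∎

**Proof of Theorem 1.** By (S), there is a continuous function $c$ on $\mathcal D$ such that, for each compact $K\subset\mathcal D$,

$$E[\varepsilon\mid V_\delta]=\delta c(V_\delta)+r_\delta,\qquad E\left[|r_\delta|\,I(V_\delta\in K)\right]=O(\delta^2).\tag{5}$$

For $\varepsilon=U$, this is Taylor's theorem in $\delta$, since $E[U\mid V]=0$. For $\varepsilon=V\circ U$, it follows in the same way from the identity $V\circ U=V_\delta\circ U-\delta V_\delta\circ U^2+\delta^2V\circ U^3$.

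To identify $c$, put $\Xi(v)=E[\varepsilon\varepsilon^\top\mid V=v]$, and let $\chi$ be a smooth scalar function with compact support in $\mathcal D$. Since $E[\varepsilon\chi(V)]=0$,

$$\int c\chi f_0=\lim_{\delta\downarrow0}E\left[\varepsilon\,\frac{\chi(V+\delta\varepsilon)-\chi(V)}{\delta}\right]=\int f_0\,\Xi\nabla\chi=-\int\chi\operatorname{div}(f_0\Xi).$$

The first equality uses (5). The second uses dominated convergence, with bound $|\varepsilon|^2\sup|\nabla\chi|$. The third is integration by parts. As $\chi$ is arbitrary, $c=-\operatorname{div}\Xi-\Xi\nabla\log f_0$.

On compact subsets of $\mathcal D$, we have $\nabla\log f_0=\nabla\log f_\delta+O(\delta)$. Since $V_\delta\to V\in\mathcal D$, such a subset can be chosen to contain $V_\delta$ with probability arbitrarily close to one for all small $\delta$. Therefore

$$E[V\mid V_\delta]=V_\delta-\delta E[\varepsilon\mid V_\delta]=V_\delta+\delta^2\{\operatorname{div}\Xi+\Xi\nabla\log f_\delta\}(V_\delta)+O_p(\delta^3).$$

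Taking $\Xi=\Omega$ gives (3). Taking $\Xi_{lm}(x)=x_lx_m\Omega_{lm}(x)$ and using the product rule gives (4). ∎

**Proof of Theorems 2 and 3.** We check that Lemma 1 applies to (1), with $t_0=(\theta_{10},\dots,\theta_{N0},\xi_0)$.

Rational operations and principal square roots are smooth at the points specified in (R1). Hence the correction parameters, the coefficients of the linear predictor, and its mean squared error are smooth in $\xi$ and the weights.

By (R2), the implicit function theorem applies to the gradient of each minimization criterion. The Hessian remains positive definite nearby, so the resulting critical point is the unique minimizer on a small ball. Thus the weights are $C^1$ in $\xi$, and $\widehat\Gamma_j$ is $C^1$ in $y_j$. By the chain rule, $x_a$, $\phi$ and $H$ are $C^1$.

Conditions (R1) and (R3) give the integrable bound and $E[\phi(W;t_0)]=0$. The matrix $\mathcal A$ is block upper triangular, with nonsingular diagonal blocks $A_1,\dots,A_N,-I$. Lemma 1 now gives both theorems, with $H(t)=Qt$ for regression calibration. ∎

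**Globally defined solutions.** By local uniqueness, any consistent choice of solutions agrees with ours with probability tending to one.

The same estimator also results under the usual global conditions. Suppose that the parameter sets are compact, the population solutions are unique, the criteria are continuous, and each $\psi_a$ is continuous and dominated for all $\theta_a$ and for $\xi$ near $\xi_0$. Outside any neighborhood of its solution, each population equation is then bounded away from zero, and each population criterion is bounded away from its minimum. Uniform convergence, applied to the stages in order, excludes solutions there for all large $n$.

## Appendix B: Explicit Forms

**The covariance.** Let $D_a=E[\partial_\xi\psi_a]$, $H_a=\partial_{\theta_a}H$ and $H_\xi=\partial_\xi H$, all at $t_0$. Back substitution shows that the covariance in either theorem is $E[uu^\top]$, where

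$$u=\dot H\mathcal A^{-1}\phi=\sum_aH_aA_a^{-1}\{\psi_a+D_a(S-\xi_0)\}-H_\xi(S-\xi_0).$$

For regression calibration, $H_1=I$ and $H_\xi=0$. For SIMEX, differentiate the equation $\partial_\Gamma q_j=0$. This shows that $H_{(j,\lambda,b)}$ is the block column corresponding to $\lambda$ in

$$\frac{\alpha_j}{B}\,\partial_\Gamma\mathcal G(-1,\Gamma_j)\,\{\partial_\Gamma^2q_j\}^{-1}G_j^\top C_j^{-1},\qquad G_j=\partial_\Gamma\mathcal G(\Lambda,\Gamma_j),$$

where $\Gamma_j$ is the population minimizer. If the extrapolant is exact on the grid, or linear in $\Gamma$, then $\partial_\Gamma^2q_j=G_j^\top C_j^{-1}G_j$, which is the matrix used in [14]. The term $H_\xi$ accounts for estimated weights in the final average, and vanishes when they are fixed.

**Correlated multiplicative errors.** Take $\eta_0=0$, $\eta_1=1$, and $X$ uniform on $(1,2)^2$. Let $U$ be bounded, centered and independent of $X$, with unit variances and correlation $\rho\ne0$. For $x\in(1,2)^2$ and small $\delta$, the density $f_\delta$ is constant near $x$, and Bayes' rule gives

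$$E[X_1\mid X^*=x]=x_1\frac{E[(1+\delta U_1)^{-2}(1+\delta U_2)^{-1}]}{E[(1+\delta U_1)^{-1}(1+\delta U_2)^{-1}]}=x_1\{1+(2+\rho)\delta^2\}+O(\delta^3).$$

This agrees with (4). The multiplicative formula in [14] gives $2$ in place of $2+\rho$.
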